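# The number of neurons needed to realize a structurally stable flow in a Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous time Hopfield networks with non-symmetric couplings are known to generate any structurally stable dynamics, if enough neurons are available. We determine how many are needed, up to an absolute constant factor, for every smooth non-affine activation and unrestricted weights. Consider a structurally stable flow with $k$ rest points on a closed $p$-dimensional manifold. The least network which has a topologically equivalent flow on a normally attracting invariant manifold has size of order $p+m(k)$. Here $m(k)\le\lceil\log_2(k+1)\rceil$ is the number of neurons needed merely to have $k$ non-degenerate equilibria.

We also show that $O(p)$ neurons can generate, as local attractors, any finite collection of hyperbolic attractors without rest points of $p$-dimensional flows.

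## 1. Introduction

The subject of this paper is the Hopfield system [1]

$$\frac{dx_i}{dt}=\sum_{j=1}^M K_{ij}\sigma(x_j)-bx_i+\theta_i,\qquad i=1,\dots,M,\qquad b>0. \tag{1.1}$$

The activation $\sigma\in C^\infty(\mathbb R)$ is fixed and is not affine. The adjustable parameters are the number of neurons $M$, the real matrix $\boldsymbol K$, the thresholds $\theta_i$ and the decay rate $b$.

Vakulenko and Gordon [2] showed that the generalized Hebb rule $\boldsymbol K=\boldsymbol{AB}$ gives discrete time networks with any prescribed structurally stable attractor. For (1.1) the same rule produces an invariant affine subspace with the hidden dynamics

$$\frac{dq}{dt}=-bq+\boldsymbol B\sigma(\boldsymbol Aq+a),\qquad q\in\mathbb R^p. \tag{1.2}$$

As $M\to\infty$, the right-hand side can approximate any vector field on a ball. Thus (1.1) also generates all structurally stable dynamics [3]. This is an instance of Poláčik's realization of vector fields [4]. It has been extended to centralized networks [5]. Related results are known for finite time intervals [6], and for quadratic systems and the Euler equations [7]. In these network and quadratic constructions the size of the system grows with the complexity of the prescribed field and with the precision.

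Is this growth necessary? For $\sigma=\tanh$ and fixed $M$, the fields (1.2) are not dense, by Khovanskii's bound on the number of their zeros [8]. One might therefore expect that a more complicated attractor always requires a larger network.

Our aim is to show that this is false. For a structurally stable flow, realized on a locally attracting manifold, the necessary number of neurons is determined up to a constant factor by *the dimension and the number of rest points*. The topology of the attractors, their number and their periodic orbits have no further effect.

Other kinds of universality at fixed size are known. Solutions of a single algebraic differential equation approximate every continuous function of time [9, 10]. Feedforward networks of fixed size approximate every continuous function for some special activations, though not for $\tanh$ [11]. A recurrent ReLU network of fixed size can compute a continuous function on an interval in the limit of long running time [12]. One three-dimensional flow can contain all knots as periodic orbits [13], and the renormalized iterates of one map can approximate arbitrary dynamics [14].

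These results do not give an attracting copy of a prescribed flow. For that purpose, all auxiliary variables must be stably slaved to the point of the given phase space. In particular, an external clock is not available: it would either add a dimension or force the flow to have a global cross-section. We use instead two clocks which the flow itself resets, at different places.

Several ingredients are borrowed. Two registers working in turn, under a global clock, were used by Branicky [15]. Finite systems of local sections are classical [16]. Storing a signal in the digits of an initial condition follows [9, 10], and obtaining polynomials from a fixed number of neurons follows [17]. The last step of the construction is the Hebb rule of [2, 3].

## 2. Main mathematical results

Let $Q$ be a smooth closed Riemannian manifold of dimension $p\ge1$, not necessarily connected. We say that a $C^1$ field $W$ in $\mathbb R^N$ *realizes* a $C^1$ field $\tilde V$ on $Q$ if there is a $C^1$ embedding $h:Q\to\mathbb R^N$ such that

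$$W\circ h=Dh\,\tilde V$$

and $\mathcal M=h(Q)$ is *normally attracting*. This means that, for some $t>0$ and at every point of $\mathcal M$, the norm of the linearized time $t$ map on $\mathbb R^N/T\mathcal M$ is less than one and less than its least expansion on $T\mathcal M$.

We use two classical facts [18, 19]. Every trajectory starting near $\mathcal M$ approaches a trajectory in $\mathcal M$ exponentially. Every field $C^1$-close to $W$ near $\mathcal M$ has an invariant manifold given by an embedding $C^1$-close to $h$.

### 2.1. Structurally stable flows

Two fields are *topologically equivalent* if a homeomorphism maps the oriented trajectories of one onto those of the other. A $C^1$ field is *structurally stable* if it is topologically equivalent to all $C^1$-close fields.

Denote by $M(V)$ the least $M$ for which some network (1.1) realizes a field topologically equivalent to $V$. Denote by $m_\sigma(k)$ the least $M$ for which some network (1.1) has at least $k$ non-degenerate equilibria, with $m_\sigma(0)=0$.

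**Theorem 1.** *There is an absolute constant $C$ such that, for every smooth non-affine $\sigma$ and every structurally stable field $V$ with $k$ rest points on a closed $p$-dimensional manifold,*

$$\max\{p,m_\sigma(k)\}\le M(V)\le C\,(p+m_\sigma(k)). \tag{2.1}$$

*Moreover, $m_\sigma(k)\le\lceil\log_2(k+1)\rceil$.*

Note that (2.1) holds for each individual flow, and not only for the worst flow with given $p$ and $k$.

### 2.2. General flows

Without structural stability we can still ask for $C^1$ approximation. The number of neurons then does not depend on the precision.

**Theorem 2.** *Let $V$ be a $C^1$ field on $Q$ with exactly $k\ge0$ rest points, all non-degenerate.*

*(i) For every smooth non-affine $\sigma$ and every $\delta>0$, some network (1.1) with*

$$M\le C\,(p+\sqrt{pk}\,)$$

*realizes a field $\tilde V$ with $|\tilde V-V|_{C^1}<\delta$. The constant $C$ is absolute.*

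*(ii) Let $\sigma$ be definable in an o-minimal expansion of the real field, for example $\sigma=\tanh$, and let $k\ge1$. There is a closed set $\mathcal Z\subset\mathbb R^{pk}$ of measure zero, depending only on $\sigma,p,k$, with the following property. Suppose that the coefficients of the characteristic polynomials of $DV$ at the rest points form a vector outside $\mathcal Z$. If networks with $M$ neurons realize fields arbitrarily $C^1$-close to $V$, then $M\ge\frac13(p+\sqrt{pk}\,)$.*

### 2.3. Consequences

(1) For the sigmoid $\sigma(s)=s/\sqrt{1+s^2}$, and for the quadratic systems given by $\sigma(s)=s^2$, every structurally stable flow satisfies

$$c\,(p+\log(k+1))\le M(V)\le C'(p+\log(k+1))$$

with absolute positive constants. For $\sigma=\tanh$ the same holds with $\sqrt{\log(k+1)}$ on the left (see section 4.2). In all three cases, *a family of structurally stable flows can be realized by networks of bounded size if and only if $p$ and $k$ are bounded on it*. For example, a fixed number of neurons suffices for all Anosov flows on all closed three-manifolds.

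(2) *Let $\Gamma_1,\dots,\Gamma_l$ be compact hyperbolic sets, without rest points, of $C^1$ fields on $p$-dimensional manifolds. One network with at most $2Cp$ neurons has disjoint hyperbolic sets topologically equivalent to all of them, and attractors correspond to local attractors.* Thus a $\tanh$ network of a suitable fixed size can store arbitrarily many periodic or chaotic regimes, although it can store only boundedly many non-degenerate rest points.

To prove this, take a compact neighbourhood of $\Gamma_i$ with smooth boundary. Cut off the field near the boundary, and extend it by zero to the double of the neighbourhood. Multiply the double by a circle with the equation

$$\dot\vartheta=\rho(q)-\sin\vartheta,$$

where $\rho$ is smooth, $\rho=0$ near $\Gamma_i$, and $\rho=2$ at all zeros of the field. The new flow has no rest points. The set $\Gamma_i\times\{0\}$ is hyperbolic, and it is an attractor if $\Gamma_i$ is. Now apply theorem 2(i) to the disjoint union of these manifolds, and use the persistence of hyperbolic sets and attractors [20].

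(3) For $k=0$ one can also prescribe the output pattern. Given a continuous map $g:Q\to\mathbb R^m$, there is a network as in theorem 2(i), with $O(p+m)$ neurons, and an affine readout $L$ such that $|L\circ h-g|<\delta$. This is shown at the end of appendix A.

## 3. Construction of a small network with the prescribed flow

### 3.1. Outline of proof

Put $s_+=\max(s,0)$. We say that a map $W$ has *cost* at most $r$ if it can be computed as

$$v_i=g_i\big(\ell_i(X,v_1,\dots,v_{i-1})\big)\quad(i=1,\dots,r),\qquad W(X)=\ell(X,v). \tag{3.1}$$

Here $\ell_i$ and $\ell$ are affine, and each $g_i(s)$ is $\sigma(s)$ or $s_+^2$. Since $s^2=s_+^2+(-s)_+^2$, a product of two scalars costs at most four. In all counts of dimension and cost, the constants in $O(\cdot)$ are absolute.

Both upper estimates follow from the next assertion. It says that only the germs of $V$ at the rest points have to be computed by a formula of small cost.

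**Proposition 3.** *Let $V$ be a smooth field on $Q$ with finitely many rest points $e$. Let $f:\mathbb R^p\times\mathbb R^m\to\mathbb R^p$ and $F:\mathbb R^m\to\mathbb R^m$ be smooth maps of cost at most $r$. Suppose that there are distinct points $\xi^e\in\mathbb R^m$ such that:*

*(i) $F(\xi^e)=0$ and $\langle DF(\xi^e)v,v\rangle\le-|v|^2$ for all $v$;*

*(ii) $f(y,\xi^e)=A_ey$, where the matrix $A_e$ has no eigenvalues on the imaginary axis, and $V=A_ey$ in some smooth chart centred at $e$.*

*Then for every $\delta>0$ some network with $O(p+m+r)$ neurons realizes a field $\tilde V$ with $|\tilde V-V|_{C^1}<\delta$.*

The proof is given in appendix A. Its idea is as follows.

We embed $Q$ in a space of dimension $O(p+m)$ and, as usual, approximate the field by a long sum of plane waves. Instead of giving each wave its own neuron, we let one unit run rapidly through all the waves. Its coefficients are then functions of a clock variable. Any function of one variable can be approximated by the output of a system of seven equations.

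Such a signal generator is unstable, so it has to be rewound and restored to its initial state from time to time. It cannot work during this operation. We therefore use two units and restore them in two disjoint regions, which together with small neighbourhoods of the rest points meet every trajectory. Near the rest points both units are idle, and the motion is governed by $f$ and $F$.

### 3.2. The upper estimate in theorem 1

We first remove the eigenvalues at the rest points. The following lemma is proved in appendix C.

**Lemma 4.** *Every structurally stable field on $Q$ is topologically equivalent to a smooth structurally stable field which has the form $\dot y_i=\pm y_i$ in a smooth chart near each rest point.*

So let $V$ have this form. If $k=0$, take $m=0$ and $f=0$. Otherwise put $m_0=m_\sigma(k)$, and choose a network field

$$H(\xi'')=\boldsymbol K_0\sigma(\xi'')-b_0\xi''+\theta_0,\qquad \xi''\in\mathbb R^{m_0},$$

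with at least $k$ non-degenerate zeros. Let $\xi=(\xi',\xi'')\in\mathbb R^p\times\mathbb R^{m_0}$. The first part of $\xi^e$ lists the signs $\pm1$ at $e$. The second part is a zero of $H$, different for different $e$. Define

$$f_i=\xi_i'y_i,\qquad F_i'=\xi_i'(1-\xi_i'^2),\qquad F''=-\alpha\, J_\kappa(\xi'')^TH(\xi''),$$

where $F=(F',F'')$ and

$$J_\kappa(\xi'')=\boldsymbol K_0\,\mathrm{diag}\Big(\frac{\sigma(\xi_i''+\kappa)-\sigma(\xi_i'')}{\kappa}\Big)-b_0I .$$

At the chosen zeros $DF''=-\alpha J_\kappa^TDH$, and $J_\kappa\to DH$ as $\kappa\to0$. Hence condition (i) holds if we first take $\kappa$ small and then $\alpha$ large. Condition (ii) is clear, and the cost is $O(p+m_0)$. Proposition 3, with $\delta$ so small that $\tilde V$ is equivalent to $V$, gives the upper estimate in (2.1).

To bound $m_\sigma$, take a point where $\sigma'\sigma''\ne0$. A short chord of the graph near this point has non-zero slope and crosses the graph transversally at both ends. So a single neuron with $b=1$ can have two non-degenerate equilibria, and $m$ uncoupled neurons can have $2^m$.

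### 3.3. The upper estimate in theorem 2

We may assume that $V$ is smooth, and then the case $k=0$ is contained in proposition 3. Let $k\ge1$.

Near each rest point replace $V$ by $V+\zeta(y/\epsilon)(A_ey-V)$. Here $\zeta$ is a cut-off function equal to one near zero, and $A_e$ is a hyperbolic matrix with simple eigenvalues close to $DV(e)$. For small $\epsilon$ the change is $C^1$-small and creates no new rest points. After a linear change of the chart, $A_e$ has the companion form

$$\dot y_i=y_{i+1}\quad(i<p),\qquad \dot y_p=\sum_{i=1}^p\alpha_i^ey_i .$$

Put $k_1=\lceil\sqrt{pk}\,\rceil$ and $k_2=\lceil\sqrt{k/p}\,\rceil$. Since $k_1k_2\ge k$, we can label the rest points by distinct pairs $(j,l)$ with $j\le k_1$ and $l\le k_2$. Let $\xi^e\in\mathbb R^{k_1}\times\mathbb R^{k_2}$ be the corresponding pair of basis vectors, and set $\alpha_i^{(j,l)}=0$ for unused pairs. Take $F_i=-\xi_i(\xi_i-1)(2\xi_i-1)$, $f_i=y_{i+1}$ for $i<p$, and

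$$f_p=\sum_{i=1}^p y_i\sum_{l=1}^{k_2}\xi_l''\Big(\sum_{j=1}^{k_1}\alpha_i^{(j,l)}\xi_j'\Big).$$

The innermost sums are linear and cost nothing. The total cost is $O(p+k_1+pk_2)=O(p+\sqrt{pk}\,)$, and proposition 3 gives theorem 2(i).

## 4. Lower estimates

### 4.1. The lower estimate in theorem 1

Let a network with $M$ neurons realize a field $\tilde V$ equivalent to $V$. Clearly $M\ge p$. The rest points of $V$ are hyperbolic, and the index is preserved by topological equivalence. So $\tilde V$ has $k$ isolated zeros of index $\pm1$.

By Sard's theorem, an arbitrarily small change of $\theta$ makes all equilibria of the network non-degenerate. The invariant manifold persists, and the field on it, pulled back to $Q$, is uniformly close to $\tilde V$. This field therefore has at least $k$ zeros. Thus $M\ge m_\sigma(k)$.

### 4.2. Particular activations

For $\sigma(s)=s^2$, Bézout's theorem allows at most $2^M$ non-degenerate equilibria. For $\sigma(s)=s/\sqrt{1+s^2}$, introduce the unknowns $u_i=\sigma(x_i)$ and $r_i=\sqrt{1+x_i^2}$. They satisfy $r_i^2=1+x_i^2$ and $r_iu_i=x_i$, and the remaining equations are linear. The bound is now $4^M$.

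For $\sigma=\tanh$, the functions $\sigma(x_i)$ form a Pfaffian chain of length $M$ and degree two. Khovanskii's theorem [8] gives the bound $2^{M(M-1)/2}(2M+1)^M$. With theorem 1, these three bounds prove consequence (1).

### 4.3. The lower estimate in theorem 2

Identify $k$-tuples of real monic polynomials of degree $p$ with points of $\mathbb R^{pk}$. Let $\mathcal Z_M$ consist of the tuples for which there is a network of size $M$ such that each member of the tuple divides the characteristic polynomial at one of its non-degenerate equilibria.

This set is definable (for $\tanh$, the structure is o-minimal by [21]). Each network contributes at most countably many tuples, and the networks depend on $M^2+M+1$ parameters. In an o-minimal structure, countable definable sets are finite, and neither projection nor closure increases dimension [22]. Hence $\dim\overline{\mathcal Z_M}\le M^2+M+1$. Let $\mathcal Z$ be the union of the sets $\overline{\mathcal Z_M}$ with $M^2+M+1<pk$. It is closed and has measure zero.

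Suppose that networks of size $M$ realize fields $\tilde V\to V$. These fields have $k$ non-degenerate zeros, whose characteristic polynomials converge to those of $V$. Each such polynomial divides the characteristic polynomial of the network at the corresponding equilibrium. That equilibrium is non-degenerate, since its normal eigenvalues have negative real parts.

So the tuple of $V$ lies in $\overline{\mathcal Z_M}$. If it is outside $\mathcal Z$, then $3M^2\ge M^2+M+1\ge pk$. Together with $M\ge p$, this proves theorem 2(ii).

## 5. Conclusion

Up to a constant factor, realizing a structurally stable flow in the Hopfield system takes only as many neurons as are needed to accommodate its dimension and its rest points. Continuous time is essential here. For the discrete time model of [2] with $\sigma=\tanh$, Khovanskii's theorem also bounds the number of non-degenerate points of period two, so the dimension and the number of fixed points cannot control the size.

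The small size has a price. The weights may be very large and must be finely adjusted, although the admissible parameters contain an open set. Moreover, the invariant manifold attracts only a neighbourhood, whereas the construction of [2] controls all initial states.

We do not know whether the whole global attractor can be prescribed with the same number of neurons. We also leave open the order of $m_{\tanh}(k)$, which lies between $\sqrt{\log k}$ and $\log k$. By theorem 1, this question about counting equilibria is the only one that remains for the order of $M(V)$.

## Appendix A. Proof of proposition 3

Assume $\delta<1$ and put $\lambda=1+\max\|\nabla V\|$. The flow of any field within $C^1$ distance $\delta$ of $V$ has derivative of norm at most $e^{\lambda|t|}$. Call a linear flow on a vector bundle over $Q$ *fast* if its norm is at most $\mathrm{const}\cdot e^{-\mu t}$ for $t\ge0$, with some $\mu>\lambda$.

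Call a $C^1$ field $W$ on an open subset of $\mathbb R^N$ a *model* if there are a $C^1$ embedding $h$ of $Q$, and a $C^2$ map $\pi$ from a neighbourhood of $\mathcal M=h(Q)$ to $Q$, such that:

- $\pi\circ h=\mathrm{id}$, and $\mathcal M$ is invariant;
- the field $\tilde V=(D\pi\,W)\circ h$ satisfies $|\tilde V-V|_{C^1}<\delta$;
- the linearized flow on $\mathbb R^N/T\mathcal M$ is fast.

A model realizes $\tilde V$. We must find a model of the form (1.1). Four observations will be used.

**(P) Perturbation.** If $W$ is a model and $W_i\to W$ in $C^1$ near $\mathcal M$, then $W_i$ is a model for large $i$, with $h_i\to h$ and $\tilde V_i\to\tilde V$ in $C^1$.

Indeed, persistence gives embeddings $\hat h_i\to h$ with invariant images. Put $h_i=\hat h_i\circ(\pi\circ\hat h_i)^{-1}$. Then $(D\pi\,W_i)\circ h_i\to\tilde V$ in $C^1$. Fastness is equivalent to the norm being less than $e^{-\lambda t}$ everywhere for one $t>0$, which is an open condition.

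**(T) Triangular flows.** A linear flow which is fast on an invariant subbundle and on the quotient is fast. This follows by variation of constants.

**(G) Invariant graphs.** Let a $C^1$ system $\dot X=W_1(X,v)$, $\dot v=W_2(X,v)$ be tangent to a $C^2$ graph $v=\psi(X)$, and let $W_1(X,\psi(X))$ be a model. The linearized deviation from the graph obeys

$$\dot\eta=(\partial_vW_2-D\psi\,\partial_vW_1)\eta. \tag{A.1}$$

If (A.1) is fast over $\mathcal M$, then by (T) the whole system is a model, with embedding $(h,\psi\circ h)$.

**(R) Uniform returns.** Let $g\ge0$ be continuous on $Q$, and let every trajectory of a flow $\phi^t$ meet $\{g>0\}$. Then, for some $T$,

$$\min_q\int_0^Tg(\phi^tq)\,dt>0.$$

Otherwise the midpoints of longer and longer trajectory segments in $\{g=0\}$ would accumulate on a whole trajectory in this set. Consequently the integral of $g$ over any segment of duration $t$ is at least $ct-\mathrm{const}$, with $c>0$. It also follows that the hypothesis survives small changes of $g$ and of the flow.

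In the steps below, each new parameter is chosen after all earlier ones have been fixed.

*Step 1. Two regions for resetting.* Rescale the linear charts so that they cover $|y|<3$ and are disjoint. Let $\mathcal B_e=\{|y|\le2\}$ and $\mathcal B=\bigcup_e\mathcal B_e$. Let $Q_0$ be the compact invariant set formed by the trajectories which avoid all the balls $\{|y|^2<1/2\}$. A hyperbolic linear flow has no non-zero bounded trajectory, so every trajectory in $Q_0$ meets $Q\setminus\mathcal B$.

The trajectories crossing the interior of a transversal disc fill an open set. By compactness, there is a finite union $\Sigma_1\subset Q\setminus\mathcal B$ of compact transversal discs which meets every trajectory in $Q_0$.

A trajectory visits $\Sigma_1$ at a discrete set of times. Hence every trajectory in $Q_0$ also meets the open set $Q\setminus(\mathcal B\cup\Sigma_1)$. Repeating the argument in this set gives a second compact set $\Sigma_2$ which meets every trajectory in $Q_0$.

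Choose a smooth function $\chi_0$ equal to $|y|^2$ on $\mathcal B$ and at least $4$ elsewhere. Choose smooth $\rho_j:Q\to[0,1]$, equal to one on $\Sigma_j$, with disjoint supports in $Q\setminus\mathcal B$. Put $\chi_j=(1-\rho_j)\chi_0$ for $j=1,2$. Then

$$\chi_j=|y|^2\ \text{ on }\mathcal B,\qquad \max(\chi_1,\chi_2)\ge4\ \text{ off }\mathcal B, \tag{A.2}$$

and every trajectory of $V$ meets each of the two sets $\{\chi_j<1/2\}$.

*Step 2. Embedding.* Choose smooth maps $y:Q\to\mathbb R^p$ and $\xi:Q\to\mathbb R^m$ which on $\mathcal B_e$ equal the chart and the constant $\xi^e$. Let $\iota:Q\to\mathbb R^{2p+1}$ be a smooth embedding, and let $\rho\ge0$ be a smooth function with zero set $\mathcal B$. Define

$$h_0=(y,\xi,z),\qquad z=(\chi_1-|y|^2,\ \chi_2-|y|^2,\ \rho,\ \rho\iota).$$

This is an embedding in $\mathbb R^n$, $n=3p+m+4$. Indeed, $(y,\xi)$ embeds $\mathcal B$, the pair $(\rho,\rho\iota)$ embeds its complement, and $\rho$ separates the two.

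Write $u=(y,\xi,z)$ for the coordinates in $\mathbb R^n$. Extend $\chi_j$ by $\chi_j(u)=|y|^2+z_j$. With $\mu=\lambda+1$, put

$$\beta_j=(\chi_j-2)_+^4,\qquad \gamma_j=(1-\chi_j)_+^4,\qquad S(u)=\big(f(y,\xi),\ \mu F(\xi),\ -\mu z\big).$$

These maps have cost $O(n+r)$.

On a tubular neighbourhood of $h_0(Q)$, let $h_0(\pi u)$ be the point nearest to $u$, and put $\nu=u-h_0(\pi u)$. Choose a smooth $\zeta:Q\to[0,1]$ which vanishes on the balls $\{|y|^2\le3\}$ and equals one off $\mathcal B$. Define

$$U_0=(Dh_0\,V)(\pi u)-\mu\nu,\qquad U=S+\zeta(\pi u)(U_0-S).$$

Since $S=U_0$ on $h_0(\mathcal B)$, we have $U\circ h_0=Dh_0\,V$.

Next, $\langle\nu,U_0\rangle=-\mu|\nu|^2$. Where $\zeta(\pi u)<1$, we have $\nu=(0,\xi-\xi^e,z)$, and condition (i) gives $\langle\nu,S\rangle\le-\mu|\nu|^2+O(|\nu|^3)$. Thus along $U$

$$\frac12\frac d{dt}|\nu|^2=\langle\nu,U\rangle\le-\mu|\nu|^2+O(|\nu|^3).$$

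The normal linearized flow therefore has norm at most $e^{-\mu t}$, and $U$ is a model.

By (A.2), after shrinking the neighbourhood, $\beta_1+\beta_2>0$ on the support of $\zeta\circ\pi$. So we can write

$$U=S+(\beta_1+\beta_2)G$$

with a $C^1$ field $G$.

*Step 3. Two clocks.* Add the equations

$$\dot\tau_j=1-\Lambda\gamma_j(u)\tau_j,\qquad j=1,2. \tag{A.3}$$

Let $\phi^t$ be the flow of $V$, and put

$$T_j(q)=\int_0^\infty\exp\Big(-\Lambda\int_0^t\gamma_j(h_0(\phi^{-s}q))\,ds\Big)dt .$$

By step 1 and (R), the inner integral is at least $ct-\mathrm{const}$. Its gradient in $q$ is $O(e^{\lambda t})$. So $T_j\in C^1$ when $\Lambda c>\lambda$.

The function $T_j(\phi^tq)$ solves (A.3), and the homogeneous part of (A.3) is fast. By (T), the system formed by $\dot u=U$ and (A.3) is a model, with embedding $(h_0,T_1,T_2)$.

We claim that, for some $\tau_0>0$ and large $\Lambda$, its manifold $\mathcal M$ has two properties for $j=1,2$:

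(a) at points of $\mathcal M$ where $\chi_j\ge2$, one has $\tau_j>\tau_0$;

(b) every trajectory in $\mathcal M$ meets $\{\tau_j<\tau_0\}$.

Let $L>0$ bound the derivatives of $\chi_j$ along $V$, and put $\tau_0=1/(2L)$. If $\chi_j(q)\ge2$, then $\gamma_j$ vanishes during the preceding time $1/L$. So $T_j(q)\ge1/L$, which proves (a).

If $\chi_j(q)<1/2$, then $\gamma_j\ge\gamma_0=4^{-4}$ during the preceding time $1/(4L)$. Hence

$$T_j(q)\le\frac1{\Lambda\gamma_0}+e^{-\Lambda\gamma_0/(4L)}\max T_j .$$

Since $\max T_j$ does not increase with $\Lambda$, this proves (b) for large $\Lambda$.

By compactness and (R), both properties survive uniformly small changes of $h$ together with $C^1$-small changes of $\tilde V$. We keep them in steps 4 and 5.

*Step 4. One plane wave at a time.* Approximate $G$ in $C^1$, on a compact neighbourhood of $h_0(Q)$, by a finite sum

$$\bar G(u)=\sum_lc_l\,(a_l\cdot u+d_l)_+^4,\qquad c_l,a_l\in\mathbb R^n .$$

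This is possible because polynomials are $C^1$-dense and are spanned by powers of linear forms, while every $g\in C_0^\infty(\mathbb R)$ satisfies $g(s)=\frac1{24}\int g^{(5)}(t)(s-t)_+^4dt$. By (P), replacing $G$ by $\bar G$ gives a model. It is of class $C^3$ on all of $\mathbb R^{n+2}$.

Take disjoint closed arcs of $\mathbb R/\mathbb Z$, one for each $l$. Choose smooth periodic functions $a(\varphi)$, $d(\varphi)$ equal to $a_l$, $d_l$ on the $l$th arc. Let $c(\varphi)$ be the sum of the vectors $c_l$ multiplied by smooth bumps of integral one supported in the corresponding arcs. Then

$$G_*(\varphi,u)=c(\varphi)\big(a(\varphi)\cdot u+d(\varphi)\big)_+^4$$

has mean $\bar G(u)$. We need the following $C^1$ form of the averaging method, proved in appendix B.

**Lemma 5.** *Let $\tau$ be one of the coordinates of $X\in\mathbb R^N$. Let $W(X)$ and $Y(\varphi,X)$ be $C^3$ fields, where $Y$ is $1$-periodic in $\varphi$, with zero mean and zero $\tau$-component. Suppose that $Y$ vanishes for $X$ outside a closed set, near which the $\tau$-component of $W$ equals one.*

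*Then, on any ball and for small $\epsilon>0$, there are $C^2$ diffeomorphisms $\Psi_\epsilon$ onto their images with the following properties. As $\epsilon\to0$, they tend uniformly to the identity, and the pull-back of $W+Y(\tau/\epsilon,X)$ by $\Psi_\epsilon$ tends to $W$ in $C^1$.*

Apply the lemma with $\tau=\tau_1$ and $Y=\beta_1(G_*-\bar G)$, acting in the $u$ directions. The closed set is $\{\chi_1\ge2\}$, near which $\gamma_1=0$ and $\dot\tau_1=1$.

By (P), the pull-back is a model for small $\epsilon$, with some embedding $h_\epsilon$. So the oscillating field is a model, with embedding $\Psi_\epsilon\circ h_\epsilon$ and projection $\pi\circ\Psi_\epsilon^{-1}$. Properties (a) and (b) persist. Fix such an $\epsilon=\epsilon_1$, and apply the lemma to the new field in the same way with $\tau=\tau_2$. We obtain a model, satisfying (a) and (b), which consists of (A.3) and

$$\dot u=S(u)+\sum_{j=1}^2\beta_j(u)\,G_*(\tau_j/\epsilon_j,u). \tag{A.4}$$

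*Step 5. Generation of the coefficients.* The next lemma is also proved in appendix B.

**Lemma 6.** *Every smooth function on an interval $[0,s_1]$ can be approximated in $C^1$, with any precision, by the first component of a solution of a system $w'=E(w)$ in $\mathbb R^7$, where $E$ is a $C^1$ field of cost $O(1)$. The solution is defined for all times.*

By (a), there is a compact interval $I\subset(\tau_0,\infty)$ such that $\mathcal M$ lies in the open set

$$\mathcal O=\bigcap_{j=1}^2\big(\{\chi_j<2\}\cup\{\tau_j\in\operatorname{int}I\}\big).$$

The function $s(\tau)=\frac13(\tau-\tau_0)_+^3$ is a smooth change of variable near $I$. Apply lemma 6 to each of the $2n+1$ components of $(c,a,d)(\tau/\epsilon_j)$, written as a function of $s\in s(I)$ and smoothly extended.

For each $j$ this gives a field $E^j$ in $\mathbb R^{7(2n+1)}$, of cost $O(n)$, and a solution $\bar w^j(s)$. Certain coordinates of $w^j$, which we denote by $(c^j,a^j,d^j)$, approximate $(c,a,d)(\tau/\epsilon_j)$ in $C^1(I)$ when evaluated at $\bar w^j(s(\tau))$.

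Now consider the system

$$\begin{aligned}
\dot u&=S(u)+\sum_{j=1}^2\beta_j(u)\,c^j\,(a^j\cdot u+d^j)_+^4,\\
\dot\tau_j&=1-\Lambda\gamma_j(u)\tau_j,\\
\dot w^j&=(1-\Lambda\gamma_j(u)\tau_j)(\tau_j-\tau_0)_+^2E^j(w^j)-\Lambda_1(\tau_0-\tau_j)_+^2\big(w^j-\bar w^j(0)\big).
\end{aligned} \tag{A.5}$$

It is of class $C^1$. Its dimension is $O(n)$ and its cost is $O(n+r)$.

The $C^2$ graph $w^j=\bar w^j(s(\tau_j))$ is invariant. For $\tau_j>\tau_0$ this is the chain rule, and for $\tau_j\le\tau_0$ both terms in $\dot w^j$ vanish on the graph. The field on the graph does not depend on $\Lambda_1$. Since $\beta_j=0$ where $\chi_j\le2$, it is as close as we wish to (A.3), (A.4) in $C^1$ on a compact neighbourhood of $\mathcal M$ in $\mathcal O$. By (P), we may assume that it is a model satisfying (b).

The graph depends only on $\tau$, and $\dot\tau$ does not depend on $w$. Hence the term $D\psi\,\partial_vW_1$ in (A.1) vanishes, and over the invariant manifold

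$$|\eta^j(t)|\le|\eta^j(0)|\exp\Big(C_1t-\Lambda_1\int_0^t(\tau_0-\tau_j)_+^2\,dt'\Big),$$

with $C_1$ independent of $\Lambda_1$. By (b) and (R), this flow is fast for large $\Lambda_1$. By (G), system (A.5) is a model.

*Step 6. Removal of the superpositions.* Write (A.5) as $\dot X=W(X)$, in the form (3.1). As $\epsilon_3\to0$,

$$\tfrac14\Big(s+\sqrt{s^2+\epsilon_3}\Big)^2\to s_+^2$$

in $C^1$ on bounded intervals. By (P), we can make this substitution throughout (3.1) and keep a model. The number of operations at most doubles. Each $g_i(s)$ is now $\sigma(s)$, $s^2$ or $\sqrt{s^2+\epsilon_3}$.

Make the $v_i$ into fast variables. According to these three cases, set

$$\dot X=\ell(X,v),\qquad
\epsilon\dot v_i=P_i(X,v)=\begin{cases}\sigma(\ell_i)-v_i,\\ \ell_i^2-v_i,\\ \ell_i^2+\epsilon_3-v_i^2.\end{cases} \tag{A.6}$$

The values $v=\psi_0(X)$ given by (3.1) solve $P=0$. Over a ball containing $\mathcal M$ and near this graph, the matrix $\partial_vP$ is bounded and lower triangular, with negative diagonal entries bounded away from zero. After a constant diagonal rescaling of $v$, its symmetric part is at most $-cI$, with $c>0$.

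Fenichel's theorem [23] on normally hyperbolic critical manifolds gives, for small $\epsilon$, a locally invariant $C^2$ graph $v=\psi_\epsilon(X)$ over the ball, with $\psi_\epsilon\to\psi_0$ in $C^1$. The field on it is a model by (P). Equation (A.1) contracts at a rate at least $c/\epsilon-\mathrm{const}$. By (G), system (A.6) is a model for small $\epsilon$.

*Final step. The Hebb rule.* Write (A.6) as $\dot Z=W_*(Z)$, where $Z=(X,v)$, and fix $b>\lambda$. Since $4Z_i=(Z_i+1)^2-(Z_i-1)^2$, the field $W_*(Z)+bZ$ is a linear combination, with vector coefficients, of $O(n+r)$ functions $\sigma(\ell(Z))$ and $\ell(Z)^2$ with $\ell$ affine. We include all the $(Z_i\pm1)^2$ in this list.

Take $s_0$ with $\sigma''(s_0)\ne0$. As $\kappa\to0$,

$$\frac{\sigma(s_0+\kappa s)+\sigma(s_0-\kappa s)-2\sigma(s_0)}{\kappa^2\sigma''(s_0)}\to s^2$$

in $C^1$ on bounded intervals. So each square can be replaced by three neurons. By (P), we obtain a model

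$$\dot Z=-bZ+\boldsymbol B\sigma(\boldsymbol AZ+a), \tag{A.7}$$

where $\boldsymbol A$ has $M=O(n+r)$ rows. The matrix $\boldsymbol A$ is injective, because its rows include non-zero multiples of all coordinate vectors.

Put $\boldsymbol K=\boldsymbol{AB}$ and $\theta=ba$. The affine subspace $x=\boldsymbol AZ+a$ is invariant for (1.1) and carries the dynamics (A.7). Modulo the range of $\boldsymbol A$, the linearized flow of (1.1) is multiplication by $e^{-bt}$. By (T), the network is a model. Since $n=3p+m+4$, proposition 3 is proved. ∎

*Remark.* If there are no rest points, we may take any $m$, with $f=0$ and $F=0$. The map $\xi$ in step 2 is then an arbitrary smooth map. The later steps change the $\xi$-component of the embedding by an arbitrarily small amount in the uniform norm, and $Z$ is an affine function of $x$ on the invariant subspace. Taking $\xi$ close to $g$ proves consequence (3).

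## Appendix B. Averaging and the signal generator

*Proof of lemma 5.* Let $D$ denote differentiation in $X$ at fixed $\varphi$. Define

$$g_1=\int_0^\varphi Y\,d\varphi',\qquad R=D(W+Y)\,g_1-(Dg_1)W,$$

$$\bar R=\int_0^1R\,d\varphi,\qquad g_2=\int_0^\varphi(R-\bar R)\,d\varphi'.$$

These fields are of class $C^2$, are periodic in $\varphi$, and vanish outside the given closed set. Their $\tau$-components vanish, because the $\tau$-component of $W$ is constant near that set. Put

$$\Psi_\epsilon(X)=X+\epsilon g_1(\tau/\epsilon,X)+\epsilon^2g_2(\tau/\epsilon,X).$$

This map preserves $\tau$ and is $C^1$-close to the identity on each slice $\tau=\mathrm{const}$ of the ball. So it is a diffeomorphism onto its image. Its full derivative is $\Psi_\epsilon'=I+Y\otimes d\tau+O(\epsilon)$. Since $(Y\otimes d\tau)^2=0$, the inverse of $\Psi'_\epsilon$ is bounded. The derivative of this inverse is $O(1/\epsilon)$.

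Write $W_\epsilon=W+Y(\tau/\epsilon,X)$. The chain rule and Taylor's formula show that both $\Psi_\epsilon'\,(W+\epsilon\bar R)$ and $W_\epsilon\circ\Psi_\epsilon$ have the form

$$W+Y+\epsilon D(W+Y)g_1+\epsilon^2r_\epsilon(\tau/\epsilon,X),$$

with remainders $r_\epsilon(\varphi,X)$ bounded in $C^1$. Their difference is therefore $O(\epsilon^2)$, and its derivative is $O(\epsilon)$. Multiplying by $(\Psi_\epsilon')^{-1}$, we obtain

$$\big|(\Psi_\epsilon')^{-1}\,W_\epsilon\circ\Psi_\epsilon-W\big|_{C^1}=O(\epsilon).\qquad∎$$

*Proof of lemma 6.* Let $g$ be the given function and take $\alpha>\max|g''|$. Consider the system

$$w_1'=w_2,\qquad w_2'=4\alpha\,(w_3)_+^2w_6,\qquad w_3'=\omega w_4,\qquad w_4'=-\omega w_3,$$

$$w_5'=\nu\,(-w_3)_+^2w_5,\qquad w_6'=w_5'w_7,\qquad w_7'=-w_5'w_6,$$

where $w_5'$ in the last two equations stands for its right-hand side. Choose the initial data so that

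$$w_1(0)=g(0),\qquad w_2(0)=g'(0),\qquad w_3=\sin\omega s,\qquad w_6=\sin w_5,\qquad w_7=\cos w_5 .$$

The solution exists for all $s$. Put $\Delta=2\pi/\omega$, and choose $\nu$ so that $e^{\nu\Delta/4}$ is a large integer $N_0$. On the interval $[l\Delta,(l+\frac12)\Delta]$ the variable $w_5$ is constant and equals $N_0^lw_5(0)$. On the other half of the period $w_2$ is constant. Hence

$$w_2((l+1)\Delta)-w_2(l\Delta)=\Delta\,\alpha\sin\big(N_0^lw_5(0)\big).$$

For $0\le l\le s_1/\Delta$, take $t_l\in[0,1)$ with $\alpha\sin2\pi t_l=g''(l\Delta)$, and set

$$w_5(0)=2\pi\sum_l\lfloor N_0t_l\rfloor\,N_0^{-l-1}.$$

The fractional part of $N_0^lw_5(0)/2\pi$ differs from $t_l$ by less than $1/N_0$. So the increment above differs from $\Delta g''(l\Delta)$ by at most $2\pi\alpha\Delta/N_0$. Summing, and using $|w_2'|\le4\alpha$ between the grid points, we get

$$|w_2-g'|\le\mathrm{const}\cdot(\Delta+1/N_0)\quad\text{on }[0,s_1],$$

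with a constant depending only on $g$, $\alpha$ and $s_1$. Thus $w_1\to g$ in $C^1$ as $\omega,N_0\to\infty$. ∎

## Appendix C. Proof of lemma 4

We use the stability theorem: a field on a closed manifold is $C^1$ structurally stable if and only if it satisfies Axiom A and strong transversality. Sufficiency is due to Robinson [24], and necessity was completed by Hayashi [25].

We may assume that $V$ is smooth. Its chain recurrent set consists of finitely many hyperbolic rest points and a locally maximal compact hyperbolic set $\Gamma$, without rest points, in which periodic orbits are dense.

*Step 1. A deformation near the rest points.* Near each rest point choose a chart adapted to the unstable and stable subspaces. In suitable linear coordinates there are a matrix $J=\mathrm{diag}(\pm1)$ and a constant $c\in(0,1/2]$ such that

$$\langle Jv,DV(y)v\rangle\ge2c|v|^2$$

in a closed ball about zero. Take these balls disjoint from each other and from an isolating neighbourhood of $\Gamma$. Use a metric which is Euclidean in the balls.

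For small $r>0$ choose a smooth function $0\le\zeta_r\le1$, equal to one near zero and to zero for $|y|\ge r$, with $|y||\nabla\zeta_r|\le r$. A slowly varying function of $\log|y|$ will do. In each ball put

$$V_{r,s}=V+s\,\zeta_r(y)(Jy-V),\qquad 0\le s\le1,$$

and leave $V$ unchanged elsewhere. Then $DV_{r,s}=(1-s\zeta_r)DV+s\zeta_rJ+O(r)$. For small $r$ we therefore have, throughout the balls,

$$\langle Jv,DV_{r,s}v\rangle\ge c|v|^2,\qquad \|DV_{r,s}\|\le C_0, \tag{C.1}$$

with $C_0$ independent of $r$ and $s$. Thus zero is a hyperbolic rest point. Integration along a radius gives $\langle Jy,V_{r,s}(y)\rangle\ge c|y|^2$. So $\langle Jy,y\rangle$ strictly increases away from zero, and zero is the only whole trajectory in the ball.

*Step 2. Axiom A.* As $r\to0$, the flows of $V_{r,s}$ converge to the flow of $V$ on bounded time intervals, uniformly in $s$. The chain recurrent set is upper semicontinuous under such convergence [26]. For small $r$ it therefore lies in the union of the balls and the isolating neighbourhood of $\Gamma$. Being invariant, it is contained in the union of the rest points and $\Gamma$. The field is unchanged near $\Gamma$, so $V_{r,s}$ satisfies Axiom A.

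*Step 3. Strong transversality.* We use the dual description of transversality, an idea of Mañé [27]. For an Axiom A flow, let $E^s_q$ and $E^u_q$ be the tangent spaces of the weak stable and unstable manifolds through $q$. The space $E^s_q$ is spanned by the field and the vectors which tend to zero under the forward linearized flow. That flow expands the quotient by $E^s$ exponentially.

Hence a covector $\omega$ which annihilates the field annihilates $E_q^s$ exactly when $\omega(t)=\omega\circ D\phi^{-t}$ is bounded for $t\ge0$. The same holds for $E^u_q$ and $t\le0$. So strong transversality fails if and only if some non-zero covector annihilating the field has a bounded whole orbit.

Let $\omega(t)$ be such an orbit for $V_{r,s}$. Let $\ell$ be the supremum of $|\omega(t)|$ over the times when the base point is outside the open balls, with $\ell=0$ if there are none. Inside a ball $\dot\omega=-DV_{r,s}^T\omega$. Applying (C.1) with $v=J\omega$ gives

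$$\frac d{dt}\langle J\omega,\omega\rangle\le-2c|\omega|^2,\qquad \Big|\frac d{dt}|\omega|^2\Big|\le2C_0|\omega|^2 .$$

Consider a maximal time interval $I$ spent in an open ball. These inequalities and the boundedness of $\omega$ show that $|\omega|^2$ is integrable on $I$ and tends to zero at any infinite end. At a finite end $|\omega|\le\ell$. Therefore $c\int_I|\omega|^2dt\le\ell^2$, and

$$\sup_t|\omega(t)|^2\le(1+2C_0/c)\,\ell^2. \tag{C.2}$$

Suppose that strong transversality fails for a sequence $V_{r_i,s_i}$ with $r_i\to0$. By (C.2), after a time shift and normalization, we obtain unit covectors $\omega_i$ at points $q_i$ outside the open balls. They annihilate the field, and their whole orbits are bounded by one constant.

Pass to a limit $(q,\omega)$. Any compact segment of the $V$-trajectory of $q$ has positive distance from the rest points, so $V_{r_i,s_i}=V$ near it for large $i$. Thus $\omega$ is a non-zero covector which annihilates $V$ and has a bounded whole orbit. This contradicts strong transversality for $V$.

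*Final step.* For small $r$, all the fields $V_{r,s}$ with $0\le s\le1$ are structurally stable. Their equivalence class is locally constant in $s$, and hence constant. The field $V_{r,1}$ equals $Jy$ near each rest point, as required. ∎
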